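# Breakpoints of the Robustness Function in Sparse Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Frederickson and Solis-Oba showed that the robustness function of a matroid with $m$ elements and rank $n$ has at most $mn$ breakpoints. We ask how far this bound can be lowered for sparse matroids. Weights and positive costs are unrestricted, graphs may have parallel edges, and our lower bounds assume $m\ge 2n$. For graphs we improve the bound to $O(m\min\{n,\,m/\log m\})$ and show that this order is exact. The same improvement is impossible for transversal matroids and for matroids representable over any given field, which can have $\Omega(m\min\{n,\,m/\sqrt{\log m\log\log m}\})$ breakpoints. Planar graphs have $O(m^{2-\varepsilon})$ breakpoints for an absolute constant $\varepsilon>0$, and can have $\Omega(m\sqrt n)$. Graphs that exclude a fixed planar minor have only $O(m\log m)$.

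## 1 Introduction

An algorithm that reports how an optimum responds to every possible budget must at least write down its answer. The size of that answer limits any improvement in running time. In this paper we study this limit for the *robustness function* of a weighted matroid. Raising the weight of an element $e$ costs $c(e)$ per unit, and the function gives, for each budget, the largest amount by which the minimum weight of a base can be raised.

Frederickson and Solis-Oba introduced this function for spanning trees [7] and then for matroids [8]. They proved that it is piecewise linear with at most $mn$ breakpoints, where $m$ is the number of elements and $n$ is the rank. They also gave algorithms that list the breakpoints. For partition matroids they found that there are only $O(m)$ breakpoints, and they asked which other matroids admit faster algorithms. Linear programming treatments were later given by Jüttner [10] and by Baïou and Barahona [1]. We know of no published upper bound better than $O(mn)$ for graphs, even for planar ones. When $m=\Theta(n)$, this bound is quadratic.

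For graphic matroids we prove that there are $O(m^2/\log m)$ breakpoints. The reason is that each breakpoint comes from a merger of vertex clusters. Large mergers cannot be frequent, and small mergers have short descriptions. A binary counter supplies a matching example, so the worst case for $m\ge2n$ is $\Theta(m\min\{n,m/\log m\})$. In this range, the bound $mn$ has the right order for graphs exactly when $m=\Omega(n\log n)$.

For transversal matroids, and for matroids representable over any given field, we pass this threshold. The bound $mn$ is attained up to a constant factor as soon as $m\ge2n$ and $m=\Omega(n\sqrt{\log n\log\log n})$. The construction moves elements along parabolas in a lattice, so that a constant number of elements per unit of rank supplies a whole digit of large radix. The use of strict convexity to single out one lattice point goes back to Behrend [2], and underlies the graphs of Ruzsa and Szemerédi [14].

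For planar graphs the saving is polynomial: there are $O(m^{2-\varepsilon})$ breakpoints. However, we construct planar graphs with $\Omega(m^{3/2})$ breakpoints. Among minor-closed classes, planar graphs are the only obstacle to a nearly linear bound, since a class that omits one of them has $O(m\log m)$ breakpoints.

Our lower bounds apply to the running time of every algorithm that lists the breakpoints. They use many distinct weights and costs of widely different sizes. They do not concern evaluation at a single budget.

Section 2 fixes terminology, and Section 3 expresses breakpoints through principal partitions. Sections 4, 5 and 6 treat transversal matroids, graphs and planar graphs.

## 2 Matroid Terminology

Let $M$ be a matroid with ground set $E$, rank function $r$, non-negative weights $w$ and positive costs $c$. We write $m=|E|$ and $n=r(E)\ge1$. The robustness function is denoted by $F_M$, and a *breakpoint* is a positive budget at which its slope changes. The distinct weights are $w_1<\dots<w_p$, and $E_i$ is the set of elements of weight at most $w_i$. We identify a graph with its graphic matroid. Logarithms are binary, and asymptotic bounds are for large $m$, uniformly in $n$.

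For $\lambda>0$, a set $X\subseteq E$ is *$\lambda$-optimal* if it minimizes $r(X)-\lambda c(X)$. Such a set is closed. If $X$ is $\lambda$-optimal and $Y$ is $\mu$-optimal, then
$$\mu\,c(X-Y)\le r(X\cup Y)-r(Y)\le r(X)-r(X\cap Y)\le\lambda\,c(X-Y).$$
Hence $X\subseteq Y$ when $\lambda<\mu$. When $\lambda=\mu$, both $X\cap Y$ and $X\cup Y$ are optimal. There is therefore a least $\lambda$-optimal set $X^-$ and a greatest one $X^+$.

We call $\lambda$ *critical* if $X^-\ne X^+$. Equivalently, the concave function $\min_X\{r(X)+\lambda c(E-X)\}$ changes slope at $\lambda$. In that case $\lambda c(X^+-X^-)=r(X^+)-r(X^-)\ge1$. So there are at most $n$ critical values, and each is at least $1/c(E)$. These are standard facts about the principal partition (see e.g. [9]).

Finally, $\Lambda(M)$ is the set of numbers that are critical for at least one restriction $M|E_i$. Clearly $|\Lambda(M)|\le mn$.

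## 3 Counting Breakpoints

Let $\mathcal B$ be the convex hull of the incidence vectors of the bases. Let $\lambda_0$ be the least $\lambda$ for which some $y\in\mathcal B$ satisfies $y\le\lambda c$. The next lemma is a form of the duality used in [1, 10].

**LEMMA 3.1.** *The number of breakpoints of $F_M$ equals the number of members of $\Lambda(M)$ that exceed $\lambda_0$.*

*Proof.* Let $W$ be the minimum weight of a base. For $\lambda\ge\lambda_0$, put $\Psi(\lambda)=\min\{w\cdot y\mid y\in\mathcal B,\ y\le\lambda c\}$. The minimax theorem gives
$$W+F_M(b)=\min_{y\in\mathcal B}\Big\{w\cdot y+b\max_e\frac{y(e)}{c(e)}\Big\}=\min_{\lambda\ge\lambda_0}\{\Psi(\lambda)+b\lambda\}.$$
By Edmonds [5], the vectors $y\le\lambda c$ of the matroid polyhedron form a polymatroid in which $E_i$ has rank
$$\rho_i(\lambda)=\min_{X\subseteq E_i}\{r(X)+\lambda c(E_i-X)\}.$$
For $\lambda\ge\lambda_0$ we have $\rho_p(\lambda)=n$, and the greedy algorithm yields
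$$\Psi(\lambda)=nw_p-\sum_{i<p}(w_{i+1}-w_i)\rho_i(\lambda).$$
All the $\rho_i$ are concave, so their changes of slope cannot cancel. Thus the convex, non-increasing function $\Psi$ changes slope exactly at the members of $\Lambda(M)$ above $\lambda_0$. Each such $\lambda$ is the slope of $F_M$ for $-\Psi'(\lambda+)<b<-\Psi'(\lambda-)$. The one remaining piece of $F_M$ has slope $\lambda_0$. □

For upper bounds it now suffices to bound $|\Lambda(M)|$. The same is true for lower bounds.

**LEMMA 3.2.** *Let $M'$ have $m'$ elements, rank $n'\ge1$ and a base $B$. If $n\ge n'$ and $m\ge m'+n$, then adding coloops and parallel copies of elements of $B$ gives a matroid with $m$ elements, rank $n$ and at least $|\Lambda(M')|$ breakpoints.*

*Proof.* Add $n-n'$ coloops, and fill the remaining places with copies, at least one for each element of $B$. Give the added elements a new largest weight, and costs greater than the total cost $\gamma$ of $M'$. They contain a base, so $\lambda_0<1/\gamma$. Every member of $\Lambda(M')$ is retained and is at least $1/\gamma$. □

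**LEMMA 3.3.** *Every edge of a graph can be subdivided once without losing a member of $\Lambda$ or decreasing the number of breakpoints.*

*Proof.* Let $\gamma$ be the total cost. One half of each edge keeps the old weight and cost. The other half gets weight $0$ and cost greater than $\gamma$. For $\lambda\ge1/\gamma$, all the new halves belong to every optimal set, and contracting them restores the old graph. Hence the old critical values remain. The old $\lambda_0$ is at least $1/\gamma$, and extending $y$ by ones on the new halves shows that $\lambda_0$ does not increase. □

In particular, our lower bounds for graphs, when expressed in terms of $m$ alone, also hold for simple graphs.

## 4 Transversal Matroids

### 4.1 Load Systems

We describe our examples through load balancing, a familiar view of principal partitions [3, 9]. A *load system* has a set $V$ of *servers* and a set of *clients*. Each client has a positive cost and a nonempty set of neighboring servers. In each *stage* $\tau=0,\dots,U-1$, a server $v$ has an *own load* $\beta_\tau(v)$, which is non-decreasing in $\tau$. A *raise* is a pair $(v,\tau)$ with $\beta_\tau(v)>\beta_{\tau-1}(v)$.

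Suppose that each client is assigned to one of its neighbors. The *load* $\ell(v)$ is the own load of $v$ plus the costs of the clients assigned to it. The assignment is *stable* if the server of each client has strictly smaller load than all other neighbors of that client. Adding a constant to all own loads preserves stability, so we may take them to be positive.

We form a ground set with three kinds of elements.

- Each client is an element of weight $0$.
- Each server $v$ gives an element of weight $0$ and cost $\beta_0(v)$, with sole neighbor $v$.
- Each raise $(v,\tau)$ gives an element of weight $\tau$ and cost $\beta_\tau(v)-\beta_{\tau-1}(v)$, with sole neighbor $v$.

A *matroid of the system* is either the transversal matroid defined by these neighborhoods, or the matroid of their incidence vectors over a field. The elements of the second kind form a base. Applying Lemma 3.2 with this base keeps the matroid transversal or representable, respectively.

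If every client has at most two neighbors, then the matroid over $GF(2)$ is graphic. Its graph has the vertices $V$ and a root, and an element with sole neighbor $v$ joins $v$ to the root.

**LEMMA 4.1.** *Let $M$ be a matroid of a load system. If $\ell$ is the load vector of a stable assignment in some stage, then $1/\ell(v)\in\Lambda(M)$ for every server $v$.*

*Proof.* Let the stage be $\tau$, and let $E'$ consist of the elements of weight at most $\tau$. Assign each element that is not a client to its sole neighbor. The elements of $E'$ assigned to $v$ then cost $\ell(v)$ in total.

Order the servers by non-increasing load. Every element is assigned to its last neighbor. Elements assigned to distinct servers are therefore independent: they are matched, and their vectors contain a triangular submatrix with unit diagonal. It follows that every $X\subseteq E'$ satisfies
$$r(X)+\lambda c(E'-X)\ge\sum_v\min\{1,\lambda\ell(v)\}.$$
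Equality holds for the set of elements assigned to servers with $\lambda\ell(v)\ge1$, because all their neighbors are among these servers. The right side changes slope at each $1/\ell(v)$. □

### 4.2 A Counter with Moving Clients

We build a system in which many servers display the stage number in their loads, although a stage needs only a constant number of raises on average.

**Main servers.** Choose integers $d$, $T$ and $H$, where $d=0$ or $d\ge2$, and $T\ge2$. Put $R=dT$ and $Q=R-T$, and require $H\ge2R^2$. The *main servers* are the integer points of
$$S=\Big\{(y_1,\dots,y_d,z)\ \Big|\ 0\le y_j\le R,\quad 0\le z\le H+2T\sum_j y_j\Big\}.$$
Their number $N$ satisfies
$$(R+1)^d(H+1)\le N\le2(R+1)^d(H+1).\tag{1}$$
Give the main servers distinct numbers $\epsilon_v\in[0,1)$.

**Digits and own loads.** Let $D=d+\lceil\log(N/T^d)\rceil$. Use radix $T_j=T$ for $j\le d$, and $T_j=2$ for $d<j\le D$. Write the stage as
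$$\tau=\sum_{j=1}^{D+1}t_j\,T_1\cdots T_{j-1},\qquad 0\le t_j<T_j\ \text{ for } j\le D.$$
The top digit $t_{D+1}$ is unbounded. Let $K\ge T$ be a large integer, and put $A_j=\sum_{i=j}^{D+1}t_iK^i$. The own load of a main server $v=(y,z)$ is
$$A_{D+1}+\epsilon_v+z+\sum_{j\le d}\big[(y_j-Q-\tfrac12)K^j-y_j^2\big].$$
There is also a *hub* server $h(j,u)$ for each $1\le j\le D$ and $0\le u<T_j$. If $t_j\ge u$, the hub is *up* and has own load $A_{j+1}+K^{j+1}/4$. Otherwise it is *down* and has own load $A_{j+1}-K^{j+1}/4$.

**Fixed clients.** For each $d<j\le D$ and $v\in S$, there is a client of cost $K^j$ with neighbors $v$ and $h(j,1)$.

**Moving clients.** Let $1\le j\le d$, and let $x\in\mathbb Z^{d+1}$ satisfy $x_j\le Q$. For $0\le s<T$, obtain $x^{(s)}$ from $x$ by adding $s$ to coordinate $j$ and $s^2$ to the last coordinate. Suppose that some $x^{(s)}$ lies in $S$, and let $u$ be the least such $s$.

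All the later points lie in $S$ too. Indeed, coordinate $j$ stays below $Q+T=R$. Each step adds at most $2T$ to $z$, and adds $2T$ to its upper limit.

For each such $x$ we create a client of *type* $j$, with cost
$$(Q+\tfrac12-x_j)K^j+x_j^2$$
and neighbors $x^{(u)},\dots,x^{(T-1)}$ and $h(j,u)$.

As a small example take $d=0$, $H=1$, $K=10$, and $\epsilon_v=0,\frac12$. There are two main servers, each sharing a client of cost $10$ with $h(1,1)$. In stage $0$ both clients are on the hub, and the three loads are $0,\ 1.5,\ -5$. One raise sends both clients to the main servers, giving $10,\ 11.5,\ 25$. In stage $2$ the main servers overtake the hub and the clients return, giving $100,\ 101.5,\ 95$. The clients can now be used again.

**LEMMA 4.2.** *This is a load system with at most $4N$ servers, $3DN$ clients and $4U$ raises.*

*Proof.* There are $R+2(D-d)\le3N$ hubs. Consider a moving client of type $j$. Its coordinate $j$ has at most $R$ possible values, and each other $y$-coordinate has $R+1$. Its last coordinate lies between $-T^2$ and $2H$. By (1), each type has at most $3N$ clients. Each binary digit has $N$ clients.

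Now consider a step that increments digit $i$ and resets the lower digits. If $i\le D$, one hub of digit $i$ goes up. For $j<i$, the number $A_{j+1}$ grows by at least $K^{j+1}$, so every hub of digit $j$ is raised, even if it goes from up to down. The main servers are raised only when $i=D+1$. No other own load changes.

Digit $j$ is reset at most $U/(T_1\cdots T_j)$ times, and $T_1\cdots T_D\ge N$. The number of raises is thus at most
$$U+\sum_{j\le D}\frac{T_jU}{T_1\cdots T_j}+\frac{NU}{T_1\cdots T_D}\le4U.\qquad\square$$

**LEMMA 4.3.** *If $K$ is large enough, every stage has a stable assignment, and these assignments have at least $NU/8$ distinct loads in all.*

*Proof.* Fix a stage. A main server $v=(y,z)$ is *blocked at* $j\le d$ if $y_j>Q+t_j$. Let $g(v)$ be the largest such $j$, or $0$ if there is none.

Assign a fixed client of digit $j$ to its main server if $t_j=1$. Assign a moving client $x$ of type $j$ to $x^{(t_j)}$ if its hub is up and $x_i\le Q+t_i$ for all $j<i\le d$. Assign every other client to its hub.

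For a given main server $v$ and type $j$, only one point $x$ has $x^{(t_j)}=v$. This point is a client assigned to $v$ exactly when $j>g(v)$, and it has $x_j=y_j-t_j$. Adding up the costs, with $g=g(v)$, we get
$$\ell(v)=A_{g+1}+\epsilon_v+z+\sum_{g<j\le d}(t_j^2-2t_jy_j)+\sum_{j\le g}\big[(y_j-Q-\tfrac12)K^j-y_j^2\big].\tag{2}$$

Put $\delta(v)=\ell(v)-A_1$. In this proof the implied constants depend on $d,T,H$, but not on $K$ or on the stage. We have three estimates.

- (a) If $g(v)=0$, then $\delta(v)=O(1)$.
- (b) If $g=g(v)\ge1$, then $\delta(v)=(y_g-Q-t_g-\frac12)K^g+O(K^{g-1})$, and the leading coefficient is at least $\frac12$.
- (c) A hub of digit $j$ has $\delta=\pm K^{j+1}/4+O(K^j)$, with the plus sign when it is up.

Every main server has $-O(1)\le\delta\le O(K^d)$. For large $K$ this proves stability for the fixed clients, and for every client whose hub is down.

It remains to consider a moving client $x$ of type $j$ whose hub is up. Suppose first that $x_i>Q+t_i$ for some $j<i\le d$. Then all its main neighbors have $g\ge j+1$. By (b) and (c), their loads exceed that of the hub, as required.

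Otherwise $x$ is assigned to $v=x^{(t_j)}$. Here $g(v)<j$, so $\delta(v)=O(K^{j-1})$. The hub has larger load, and so does every neighbor that is blocked at $j$. Any other neighbor $v'=x^{(s)}$, $s\ne t_j$, agrees with $v$ in all $y$-coordinates except the $j$th. Hence $g(v')=g(v)$, and (2) gives
$$\ell(v')-\ell(v)=s^2-t_j^2-2t_j(s-t_j)+\epsilon_{v'}-\epsilon_v=(s-t_j)^2+\epsilon_{v'}-\epsilon_v>0.$$
So the assignment is stable.

Servers with all $y_j\le Q$ are never blocked. If $d=0$, these are all the main servers. If $d\ge2$, then by (1) there are at least $\frac12(1-1/d)^dN\ge N/8$ of them. Within one stage their loads have distinct fractional parts. Between two stages $A_1$ changes by at least $K$, so (a) separates their loads. □

**THEOREM 4.1.** *For $m\ge2n$ there is a transversal matroid with $m$ elements and rank $n$ whose robustness function has*
$$\Omega\Big(m\min\Big\{n,\ \frac{m}{\sqrt{\log m\log\log m}}\Big\}\Big)$$
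*breakpoints. The same holds for matroids representable over any given field.*

*Proof.* Put $U=\lfloor m/16\rfloor$ and $N_0=\lfloor\min\{n/4,\ \kappa m/\sqrt{\log m\log\log m}\}\rfloor$, where $\kappa$ is a small constant. If $N_0$ is below an absolute constant, take $d=H=0$. This system has a single server and $U$ distinct loads, which suffices by Lemmas 4.1 and 3.2.

Otherwise let $L=\log N_0$, and choose
$$d=\big\lceil\sqrt{L/\log L}\,\big\rceil,\qquad T=\Big\lfloor\frac{N_0^{1/(d+2)}}{4d}\Big\rfloor,\qquad H+1=\Big\lfloor\frac{N_0}{2(R+1)^d}\Big\rfloor.$$
Then $d,T\ge2$ and $(R+1)^{d+2}\le N_0/16$, so $H\ge2R^2$. By (1), $N_0/4\le N\le N_0$. Moreover,
$$D\le d+1+\frac{2L}{d+2}+d\log(8d)=O\big(\sqrt{L\log L}\big).$$
By Lemma 4.2, a matroid of the system has rank at most $4N\le n$. It has at most $4N+3DN+4U\le m/2$ elements when $\kappa$ is small. Lemmas 4.1 and 4.3 give $|\Lambda|\ge NU/8$, and Lemma 3.2 completes the proof. □

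## 5 Graphic Matroids

We now show that sparse graphs cannot match Theorem 4.1. Let $G=(V,E)$ be a graph without isolated vertices, and let $G_i=(V,E_i)$.

Suppose that $\lambda$ is critical for $G_i$. Contract $X^-$ in the graph $(V,X^+)$. The *nodes* of the resulting graph are the components of $(V,X^-)$. There are no loops, since $X^-$ is closed. A *block for $\lambda$* is the edge set of a block of this graph with at least one edge.

**LEMMA 5.1.** *If $L$ is a block for $\lambda$ with $k$ nodes, then $X^-\cup L$ is $\lambda$-optimal and $\lambda=(k-1)/c(L)$.*

*Proof.* Adding $L$ to $X^-$ changes the objective by $k-1-\lambda c(L)$, which is non-negative. Rank is additive over blocks and $X^+$ is optimal, so these changes sum to zero. Each is therefore zero. □

**LEMMA 5.2.** *Every graph with $m$ edges has $|\Lambda|=O(m^2/\log m)$.*

*Proof.* The *volume* of a vertex set is the sum of its degrees in $G$. Let $a=\lfloor\frac18\log m\rfloor$. For each $i$ and each critical value of $G_i$, choose a block $L$. Let its nodes be $C_1,\dots,C_k$, where $C_1$ has the largest volume, and put $S=C_2\cup\dots\cup C_k$.

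A block stays connected when one node is deleted, so $S$ induces a connected subgraph of $G$. Every edge of $L$ has an end in $S$. Call the block *large* if $S$ has volume at least $2a$, and *small* otherwise.

To count the large blocks, fix $i$. For $X\subseteq E_i$, let $\Phi(X)$ be the sum of $\min\{a,\operatorname{vol}C\}$ over the components $C$ of $(V,X)$. This quantity lies between $0$ and $2m$, and it does not increase when edges are added.

The nodes of a large block contribute at least $2a$ to $\Phi(X^-)$. Indeed, if some $C_j$ with $j\ge2$ has volume at least $a$, then so does $C_1$. If none does, then $C_2,\dots,C_k$ contribute their full volumes. After $L$ is added, these nodes together contribute only $a$.

As $\lambda$ increases, the sets $X^-$ and $X^-\cup L$ form a chain. So at most $2m/a$ large blocks are chosen for each $i$, and at most $2m^2/a$ altogether.

We count the values that come from small blocks for all $i$ at once. To describe $S$, name one of its vertices and explore $S$ by breadth-first search, scanning edges in a fixed order. For each scanned edge, record whether its other end is in $S$. This takes fewer than $2a$ bits, so there are at most $2m\cdot2^{2a}$ possible sets $S$.

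Given $S$, there are at most $2^{2a}$ choices for $L$ and at most $2a$ choices for $k$. These determine $\lambda$, by Lemma 5.1. Small blocks therefore account for at most $4am\,2^{4a}=O(m^{3/2}\log m)$ distinct values. □

**THEOREM 5.1.** *For $m\ge2n$, the largest number of breakpoints of the robustness function of a graph with $m$ edges and rank $n$, with parallel edges allowed, is $\Theta(m\min\{n,\ m/\log m\})$.*

*Proof.* The upper bound follows from Lemmas 3.1 and 5.2 and from $|\Lambda|\le mn$.

For the lower bound use Section 4.2 with $d=0$. Every client has two neighbors, so the system has a graphic matroid. Take $U=\lfloor m/16\rfloor$ and
$$N=H+1=\max\big\{1,\ \lfloor\min\{n/4,\ m/(40\log m)\}\rfloor\big\}.$$
The rank is $1$ if $N=1$, and at most $4N\le n$ otherwise. Since $D\le\log m$, there are at most $m/2$ edges. Now apply Lemmas 4.1, 4.3 and 3.2. □

## 6 Planar Graphs

### 6.1 A Lower Bound

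Take a root $o$ and *cells* $(i,j)$ for $1\le i,j\le k$. Each cell has two edges, its *links*, leading to $(i-1,j)$ and $(i,j-1)$. A pair with a zero coordinate stands for $o$. Links have weight $0$ and cost $K$. This graph is planar and has rank $k^2$.

A *deposit* of $\alpha>0$ at a cell adds an edge of cost $\alpha$ parallel to the first link of the cell. The weight of this edge exceeds all earlier weights. Let $\omega(x)$ be the amount deposited so far at cell $x$. A set $I$ of cells is an *ideal* if the links of its cells all lead into $I\cup\{o\}$.

**LEMMA 6.1.** *Fix a finite sequence of deposits, and let $K$ be large enough. If at some moment two different ideals maximize $\omega(I)-\mu|I|$, where $\mu>0$, then $1/(2K+\mu)\in\Lambda$.*

*Proof.* The number $\mu$ is at most the sum of all deposits, since otherwise only the empty ideal is a maximizer. For $\lambda=1/(2K+\mu)$, the optimal sets are those that maximize
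$$c(X)-(2K+\mu)r(X)=K\big(l(X)-2r(X)\big)+O(1).$$
Here $l(X)$ is the number of links in $X$, and the error is bounded independently of $K$.

Consider a component of $X$ with $s\ge2$ cells that avoids $o$. In each row and each column that it meets, the link of its first cell along that line is missing. So it has at most $2s-3$ links, while its rank is $s-1$. A component consisting of $o$ and $s$ cells has at most $2s$ links, and equality requires the cells to form an ideal.

Thus $l(X)\le2r(X)$. The empty set has value zero, so for large $K$ every optimal set attains equality. Being closed, it is the edge set induced by $I\cup\{o\}$ for an ideal $I$. The value of such a set is $\omega(I)-\mu|I|$. □

**THEOREM 6.1.** *For $m\ge2n$ there is a planar graph with $m$ edges and rank $n$, with parallel edges allowed, whose robustness function has $\Omega(m\sqrt n)$ breakpoints.*

*Proof.* For $n<16$ the example with a single server suffices. Otherwise let $k=\lfloor\sqrt n/2\rfloor$, and perform $q=\lfloor m/(8k)\rfloor$ rounds of deposits. Let $\sigma$ be the total deposited before the current round. A round has two steps.

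1. Bring $\omega(k,1),\dots,\omega(k,k-1)$ up to values $W_1>\dots>W_{k-1}>k\sigma$.
2. For $s=1,\dots,k-1$ in turn, deposit more than $k^2W_1$ at $(s,k)$.

Consider the moment after the deposit at $(s,k)$, and let $\mu=W_j/(k-s)$ for some $j<k$. Then $\sigma<\mu\le W_1$.

Every maximizing ideal contains $(s,k)$, because this cell pays for all of rows $1,\dots,s$. No maximizing ideal contains a cell $(i,k)$ with $i>s$, because these cells hold at most $\sigma$ in total and can be removed together. Finally, a maximizer is the least ideal that contains its cells with positive $\omega$.

Hence a maximizer consists of the first $s$ rows and the first $j'$ columns, for some $0\le j'<k$. Up to a constant its value is $\sum_{t\le j'}(W_t-W_j)$. The maximum is attained at both $j'=j-1$ and $j'=j$.

By avoiding finitely many values whenever a $W_j$ is chosen, we make the numbers $W_j/(k-s)$ distinct over all rounds. Lemma 6.1 gives $|\Lambda|\ge q(k-1)^2=\Omega(m\sqrt n)$. There are at most $2k^2+2qk\le m/2$ edges, and the additions made by Lemma 3.2 preserve planarity. □

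### 6.2 An Upper Bound

For a subgraph $P$ of $G$, let $\partial P$ be the set of its vertices that meet an edge outside $P$. Let $P_i$ be $P$ with only the edges in $E_i$ kept. For $B\subseteq\partial P$, form $P_i^B$ from $P_i$ by deleting $B$ and identifying the vertices of $\partial P-B$ into one vertex $o$.

Call $B$ *admissible* if $B=R\cap\partial P$ for a vertex set $R$ such that $R$ and its complement both induce connected subgraphs of $P$. The complement may be empty.

**LEMMA 6.2.** *Let $P$ be connected, and let $\lambda$ be critical for $G_i$. Suppose that $X^-\cap P\ne X^+\cap P$, but that these two edge sets connect the same pairs of vertices of $\partial P$. Then $\lambda$ is critical for $P_i^B$ for some admissible $B$.*

*Proof.* Choose an edge $e$ of $P$ in $X^+-X^-$. Let $C^+$ be the component of $(V(P),X^+\cap P)$ that contains $e$. If $C^+$ meets $\partial P$, then its vertices in $\partial P$ lie in a single component $C^-$ of $(V(P),X^-\cap P)$. Otherwise let $C^-$ be empty. Write $Y^\pm$ for the edge set of $C^\pm$.

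Since $X^-$ is closed, $e$ has an end outside $C^-$. Let $R$ be the vertex set of the component of $P-V(C^-)$ that contains this end. Every other such component is adjacent to $C^-$, so $B=R\cap\partial P$ is admissible. It is also disjoint from $C^+$.

Let $r'$ be the rank function of $P_i^B$, and let $W^-$ and $W^+$ be its least and greatest $\lambda$-optimal sets. We show that $e\in W^+-W^-$.

For either sign and every $Z\subseteq Y^\pm$,
$$r'(Y^\pm)-r'(Y^\pm-Z)\le r(X^\pm)-r(X^\pm-Z)\le\lambda c(Z).\tag{3}$$
If $C^\pm$ avoids $\partial P$, the first inequality is an equality. Otherwise its left side counts the components of $C^\pm-Z$ that avoid $\partial P$, and each of these is also split off in $(V,X^\pm-Z)$. The second inequality follows from the optimality of $X^\pm$. It is strict for $X^-$ when $Z\ne\emptyset$.

Apply (3) to $Z=Y^\pm-W^\pm$. By submodularity, adding $Z$ to $W^\pm$ raises the rank by at most the left side of (3). The maximality of $W^+$ and the optimality of $W^-$ therefore force $Z=\emptyset$. Thus $e\in W^+$ and $Y^-\subseteq W^-$.

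Now let $A$ be the set of edges of $W^-$ with an end in $R$, and let $Z=A-X^-$. After $Y^-$ is contracted in $P_i^B$, the edges of $A$ share at most the vertex $o$ with the rest of $W^-$. They form the same graph there as in $G/Y^-$. Since $(Y^-\cup A)-Z\subseteq X^-$, we obtain
$$\begin{aligned}r'(W^-)-r'(W^--Z)&=r(Y^-\cup A)-r\big((Y^-\cup A)-Z\big)\\&\ge r(X^-\cup Z)-r(X^-)\ \ge\ \lambda c(Z).\end{aligned}$$
So $W^--Z$ is optimal, and $Z=\emptyset$. Since $e$ has an end in $R$ and is not in $X^-$, it is not in $W^-$. □

We use the following theorem of Klein, Mozes and Sommer [11], which refines the divisions of Frederickson [6]. There is a constant $\eta$ with this property. For every simple plane triangulation on $\nu$ vertices and every sufficiently large $s\le\nu$, the edges can be covered by $O(\nu/s)$ subgraphs $P$, called *pieces*. Each piece has $O(s)$ vertices, $|\partial P|=O(\sqrt s)$, and $\partial P$ lies on at most $\eta$ faces of $P$.

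**THEOREM 6.2.** *There is an absolute constant $\varepsilon>0$ such that the robustness function of every planar graph with $m$ edges has $O(m^{2-\varepsilon})$ breakpoints.*

*Proof.* Delete loops and make the graph simple by Lemma 3.3. Then triangulate it with edges of a new largest weight. No member of $\Lambda$ is lost, and the size remains $O(m)$.

Take the pieces described above and split them into their components. The resulting connected pieces have $O(m)$ vertices and $O(m/\sqrt s)$ boundary vertices in total. Each still has its boundary on at most $\eta$ faces.

Two disjoint connected vertex sets of a plane graph cannot alternate around a face. An admissible set therefore meets the boundary vertices of each of these faces in a cyclic interval. So a piece has $O(s^\eta)$ admissible sets.

For fixed $i$ and $P$, the partition of $\partial P$ induced by the optimal edges in $P$ only becomes coarser as $\lambda$ grows. It changes at no more than $|\partial P|$ critical values. Over all $i$ and $P$, this accounts for $O(m^2/\sqrt s)$ values.

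Lemma 6.2 applies to every other value, with any piece that meets $X^+-X^-$. For a given piece there are $O(s)$ different graphs $P_i$, and each $P_i^B$ has at most $|V(P)|$ critical values. These account for $O(ms^{\eta+1})$ values. Taking $s=\lceil m^{2/(2\eta+3)}\rceil$ proves the theorem with $\varepsilon=1/(2\eta+3)$. □

### 6.3 Excluding a Planar Minor

The next argument charges each value to a part of a balanced decomposition, much as Overmars and van Leeuwen [12] do with the edges of a convex hull.

**LEMMA 6.3.** *For fixed $k$, a graph of treewidth at most $k$ with $m$ edges has $|\Lambda|=O(m\log m)$.*

*Proof.* By Bodlaender [4], the graph has a rooted binary tree decomposition of depth $O(\log m)$ whose bags have at most $t=3k+3$ vertices. Assign each edge to a bag containing its ends. Split the edge set along the tree, and repeatedly halve the edges assigned to each single bag. This gives a binary hierarchy of edge sets $P$ of depth $O(\log m)$, with $|\partial P|\le t$ throughout.

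Let $L$ be a block for a critical value $\lambda$ of $G_i$. Blocks with one edge give at most $m$ values. Otherwise let $P$ be the lowest set of the hierarchy that contains $L$, and let $P'$ be its first child.

Form a graph $J$ from $P_i$ by identifying the vertices of $\partial P$ that are connected by $X^--P$. The matroid of $J$ arises by contracting $X^--P$ and restricting to $P\cap E_i$. By Lemma 5.1, both $X^-\cap P$ and $(X^-\cap P)\cup L$ are $\lambda$-optimal in $J$.

The block has a cycle through an edge in $P'$ and an edge outside $P'$. This cycle passes between $P'$ and its complement at two or more nodes, and each such node contains a vertex of $\partial P'$. Hence the two optimal sets of $J$ induce different partitions of $\partial P'$. For a given $J$, this can happen for fewer than $t$ values of $\lambda$.

Each $P$ gives at most $t^t|P|$ graphs $J$, and $\sum_P|P|=O(m\log m)$. □

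**THEOREM 6.3.** *Let $\mathcal G$ be a minor-closed class of simple graphs. If $\mathcal G$ omits a planar graph, then the robustness functions of its members with $m$ edges have $O(m\log m)$ breakpoints, with a constant depending on $\mathcal G$. Otherwise they can have $\Omega(m^{3/2})$ breakpoints.*

*Proof.* Graphs that exclude a fixed planar minor have bounded treewidth [13], so Lemma 6.3 gives the first statement. For the second, apply Theorem 6.1 with $m=2n$ and then Lemma 3.3. □

## 7 Conclusions

For graphs with $m\ge2n$ we have determined the order of the largest number of breakpoints, and it falls below $mn$ when the graph is sparse. Transversal and binary matroids can have asymptotically more breakpoints than any graph with as many elements. In none of these classes can the whole function be listed in $O(m^{2-\varepsilon})$ time for a fixed $\varepsilon>0$. Nearly linear time is impossible even for planar graphs.

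Two gaps remain. For general matroids with $m=2n$, the worst case lies between $\Omega(n^2/\sqrt{\log n\log\log n})$ and $O(n^2)$, and we do not know whether it is $o(n^2)$. For planar graphs we have shown that the exponent is at least $3/2$ and less than $2$, but we have not determined it.

## References

[1] M. Baïou and F. Barahona, *A linear programming approach to increasing the weight of all minimum spanning trees*, Networks, 52 (2008), pp. 227–234.

[2] F.A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA, 32 (1946), pp. 331–332.

[3] A. Bernstein, J. Holm and E. Rotenberg, *Online bipartite matching with amortized $O(\log^2 n)$ replacements*, J. ACM, 66 (2019).

[4] H.L. Bodlaender, *NC-algorithms for graphs with small treewidth*, Proceedings of WG 1988, Lecture Notes in Computer Science 344, pp. 1–10.

[5] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

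[6] G.N. Frederickson, *Fast algorithms for shortest paths in planar graphs, with applications*, SIAM J. Comput., 16 (1987), pp. 1004–1022.

[7] G.N. Frederickson and R. Solis-Oba, *Increasing the weight of minimum spanning trees*, Proceedings of the 7th ACM-SIAM Symposium on Discrete Algorithms, 1996, pp. 539–546.

[8] G.N. Frederickson and R. Solis-Oba, *Efficient algorithms for robustness in matroid optimization*, Proceedings of the 8th ACM-SIAM Symposium on Discrete Algorithms, 1997. See also *Algorithms for measuring perturbability in matroid optimization*, Combinatorica, 18 (1998), pp. 503–518.

[9] S. Fujishige, *Lexicographically optimal base of a polymatroid with respect to a weight vector*, Math. Oper. Res., 5 (1980), pp. 186–196.

[10] A. Jüttner, *On budgeted optimization problems*, SIAM J. Discrete Math., 20 (2006), pp. 880–892.

[11] P.N. Klein, S. Mozes and C. Sommer, *Structured recursive separator decompositions for planar graphs in linear time*, Proceedings of the 45th ACM Symposium on Theory of Computing, 2013, pp. 505–514.

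[12] M.H. Overmars and J. van Leeuwen, *Maintenance of configurations in the plane*, J. Comput. System Sci., 23 (1981), pp. 166–204.

[13] N. Robertson and P.D. Seymour, *Graph minors. V. Excluding a planar graph*, J. Combin. Theory Ser. B, 41 (1986), pp. 92–114.

[14] I.Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Colloq. Math. Soc. János Bolyai, 18 (1978), pp. 939–945.
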